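\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Fc}{\mathcal F}
\newcommand{\Uc}{\mathcal U}
\newcommand{\Zc}{\mathcal Z}
\newcommand{\E}{\mathbb E}
\newcommand{\1}{\mathbf 1}
\newcommand{\B}{\mathrm B}
\newcommand{\Risk}{\mathrm R_{\Uc}}
\newcommand{\loss}{\mathrm{loss}_{\Uc}}
\newcommand{\LOO}{\mathrm{LOO}}
\newcommand{\Val}{\mathrm{Val}}
\newcommand{\RERM}{\mathrm{RERM}}
\newcommand{\Alg}{\mathsf{ALG}}

\title{Adversarial Robustness Is Not Free:\\ The One-Inclusion Bound Fails from VC Dimension Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
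A class of VC dimension $d$ can be learned from $n$ examples with expected error at most $d/(n+1)$, and the leading constant $1$ is optimal. \citet{M26} and \citet{HS26} recently showed that the order $d/n$ survives arbitrary test-time perturbations. We ask whether the bound itself survives. It does for $d=1$, and we prove that it fails for every $d\ge2$. For even $d$ there is a finite class on which every learner, proper or not, has worst-case expected robust risk at least $1.156\,d/n$ for all large $n$. This is possible even when the perturbation sets are Euclidean balls. For the number of leave-one-out mistakes, which is at most $d$ in classical learning, we prove a lower bound of $1.324\,d$ for large $d$. In the other direction, bagging robust ERMs with a suitable sampling rate and a random voting threshold makes at most $8.54\,d$ leave-one-out mistakes. The best previous bound was $60\,d$.
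\end{abstract}

\section{Introduction}

A robust predictor must classify a test example correctly even after an adversary has perturbed it. A basic question is how much additional training data this requirement costs.

Let $\X$ be an instance space and $\Y=\{-1,+1\}$. A perturbation map $\Uc$ assigns to each $x\in\X$ a nonempty set $\Uc(x)\subseteq\X$. The robust loss and the robust risk of a predictor $g:\X\to\Y$ are
\[
 \loss(g;x,y)=\1\{\exists z\in\Uc(x):g(z)\ne y\},\qquad
 \Risk(g;P)=\E_{(X,Y)\sim P}\,\loss(g;X,Y).
\]
A distribution or a sample is \emph{robustly realizable} by a class $\Fc\subseteq\Y^\X$ if some $f\in\Fc$ has zero robust loss on it. A learner $\Alg$ maps finite multisets of examples to arbitrary predictors. It may be randomized, and it knows $\Fc$ and $\Uc$. We study the minimax risk and the leave-one-out mistake count,
\[
 M_n(\Fc,\Uc)=\inf_{\Alg}\sup_{P}\ \E_{S\sim P^n}\Risk(\Alg(S);P),\qquad
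 \LOO(\Alg,T)=\sum_{i}\E\,\loss(\Alg(T_{-i});x_i,y_i).
\]
Here $P$ ranges over robustly realizable distributions, $T_{-i}$ is the sample $T=((x_i,y_i))_i$ without its $i$th example, and expectations include the learner's randomness. If some learner has $\LOO\le C$ on all robustly realizable samples, then $M_n\le C/(n+1)$ by exchangeability.

Classical learning is the case $\Uc(x)=\{x\}$, and there the worst-case risk is known down to its constant. For every class of VC dimension $d$, the one-inclusion predictor of \citet{HLW94} has $\LOO\le d$, so
\begin{equation}\label{eq:hlw}
 M_n\le\frac d{n+1}.
\end{equation}
\citet{LLS01} showed that no general bound can improve on this by more than a factor $1+o(1)$.

For general $\Uc$, \citet{MHS19} proved that every VC class is robustly learnable, with a bound exponential in $d$. \citet{M26} obtained $M_n=O(d/n)$ by bagging robust empirical risk minimizers (RERMs). Independently, \citet{HS26} proved $\LOO\le60d$ for a variant of bagging. Robustness therefore costs at most a constant factor. The matching lower bound is the classical one, obtained by setting $\Uc(x)=\{x\}$, so these results leave open whether it costs anything:
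\begin{center}
\textit{Does the bound $d/(n+1)$ hold for every perturbation map?\\
Or can an adversary make a class harder than every classical problem of the same VC dimension?}
\end{center}

\subsection{Main Results}

Our main result is that \eqref{eq:hlw} fails as soon as $d\ge2$.

\begin{theorem}[Expected risk]\label{thm:risk}
For every integer $d\ge1$ and every $\gamma>0$, there are a finite set $\X$, a perturbation map $\Uc$ with $x\in\Uc(x)$ for all $x$, and a class $\Fc$ of VC dimension $d$, such that for all sufficiently large $n$,
\[
 M_n(\Fc,\Uc)\ \ge\ \frac1n\left(d+\frac{2}{e^2-1}\left\lfloor\frac d2\right\rfloor-\gamma\right).
\]
\end{theorem}

For even $d$ the bracket equals $d/(1-e^{-2})-\gamma$, and $1/(1-e^{-2})>1.156$. Thus, for small $\varepsilon$, expected robust risk $\varepsilon$ can require $1.156\,d/\varepsilon$ examples, whereas $d/\varepsilon$ examples suffice for every classical problem.

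\begin{remark}[Euclidean balls and randomized predictors]
The bound also holds with $\X=\mathbb R^p$, Euclidean balls of a fixed radius as perturbation sets, and a class of VC dimension at most $d$. Here $p$ depends only on $d$ and $\gamma$; see Appendix~\ref{app:balls}. It also holds for predictors that output $+1$ at $z$ with some probability $w(z)$, using a coin hidden from the adversary. Indeed, comparing all values $w(z)$ with one uniform threshold in $[0,1]$ gives an ordinary predictor with the same expected robust loss.
\end{remark}

Both recent upper bounds go through the leave-one-out count. For this quantity we prove a larger gap.

\begin{theorem}[Leave-one-out mistakes]\label{thm:loo}
For every $\gamma>0$ and all sufficiently large $d$, there are a finite set $\X$, a perturbation map $\Uc$, and a class $\Fc$ of VC dimension at most $d$ with the following property. For every learner $\Alg$, some robustly realizable sample $T$ satisfies
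\[
 \LOO(\Alg,T)\ \ge\ \left(\frac{3e}{3e-2}-\gamma\right)d,\qquad\text{where }\ \frac{3e}{3e-2}>1.324 .
\]
\end{theorem}

We complement these lower bounds with a sharper analysis of bagging \citep{B96}. Fix a deterministic $\RERM$ oracle. It maps each finite multiset $S$, including the empty one, to some $\widehat f_S\in\Fc$ of minimum total robust loss on $S$.

\begin{center}
\fbox{\begin{minipage}{0.93\linewidth}
{\centering\textbf{Algorithm 1: Bagging with a Random Threshold}\par}
\textbf{Input:} A sample $S$, a width $\beta\ge0$, and a number of voters $N$.\par
1. For $j=1,\dots,N$, form $S'_j$ by keeping each example of $S$ independently with probability $3/5$.\par
2. Form the vote $v=\frac1N\sum_{j=1}^N\widehat f_{S'_j}$.\par
3. Draw $\tau$ uniformly from $[-\beta,\beta]$.\par
\textbf{Output:} The predictor that labels $z$ by $+1$ if $v(z)>\tau$, and by $-1$ otherwise.
\end{minipage}}
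\end{center}

We write $N=\infty$ for the version that uses the exact vote $\B_S=\E_{S'}\widehat f_{S'}$. Set
\[
 \alpha=\tfrac52\log_2\tfrac{20}{17}=0.5861\ldots
\]

\begin{theorem}[Upper bounds]\label{thm:upper}
Let $\Fc$ have VC dimension $d\ge1$ and dual VC dimension $d^\star$, and let $\Uc$ be arbitrary.
\begin{enumerate}
\item[(i)] With $N=\infty$, on every robustly realizable sample, Algorithm 1 has $\LOO\le8.54\,d$ if $\beta=\alpha$. It has $\LOO\le17.1\,d$ if $\beta=0$, which is the deterministic majority vote.
\item[(ii)] With $\beta=4/7$ and $N=O(d^\star+\log(n+1))$, Algorithm 1 has expected robust risk at most $9d/(n+1)$ on every robustly realizable distribution.
\item[(iii)] If $d=1$, some deterministic learner has $\LOO\le1$ on every robustly realizable sample.
\end{enumerate}
\end{theorem}

Theorems~\ref{thm:risk} and~\ref{thm:upper}(iii) answer our question: among $d\ge1$, the bound \eqref{eq:hlw} holds for all classes and all perturbation maps if and only if $d=1$. We do not determine the optimal constant for robust learning. Table~\ref{tab} shows the remaining range. On infinite domains we make the usual measurability assumptions.

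\begin{table}[ht]
\centering
\begin{tabular}{l|c|c|c}
 & Classical & Robust, previously & Robust, this paper\\\hline
Expected risk, in units of $d/n$ & $1$ & $[1,\,60]$ & $[1.156,\,8.54]$\\
Leave-one-out mistakes, in units of $d$ & $1$ & $[1,\,60]$ & $[1.324,\,8.54]$
\end{tabular}
\caption{The worst-case leading constant for large $d$.}\label{tab}
\end{table}

\section{Discussion, Implications, and Related Work}

\paragraph{Earlier Lower Bounds.}
\citet{MHS19} showed that proper learners can fail on VC classes, and \citet{M26} showed the same for learners making fewer than $d^\star$ oracle calls. Both results restrict the learner. To our knowledge, Theorem~\ref{thm:risk} is the first lower bound for unrestricted robust learners that exceeds \eqref{eq:hlw}. It applies in particular to the global one-inclusion learner of \citet{MHS22}.

\paragraph{Other Extensions of the One-Inclusion Bound.}
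The bound \eqref{eq:hlw} carries over, with the same constant, to partial concept classes \citep{AHHM21} and to multiclass learning with the pseudo-dimension in place of $d$ \citep{RBR09}. In those settings the test input is exchangeable with the training inputs. A robust predictor instead receives a point $z$ chosen after training, and it is not told which set $\Uc(x)$ the point came from. Our results show that no change of algorithm can fully compensate for this.

\paragraph{Stable Sample Compression.}
A compression scheme is stable if deleting examples outside the compression set does not change its output \citep{BHMZ20}. Such schemes transfer to robust learning; see \citet{AHR25}. On a finite domain, apply a stable scheme of size $k$ to $\{(z,y):(x,y)\in T,\ z\in\Uc(x)\}$. At most $k$ examples of $T$ are needed to supply the compression set, so $\LOO\le k$. Hence \eqref{eq:hlw} survives for classes with a stable scheme of size $d$. In the other direction, the classes of Theorem~\ref{thm:loo} have no stable scheme of size below $(1.324-\gamma)d$, even a labeled one. A constant-factor gap for \emph{unlabeled} schemes is due to \citet{PT20}.

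\paragraph{Origins of the Techniques.}
Our building block is the class of root-to-leaf paths in a tree, which also underlies the classical lower bound of \citet{LLS01}. Random perturbation sets that leave many hypotheses consistent with the sample appear in the lower bound of \citet{M26}. The new ingredients are two ways of combining trees so that risk accumulates faster than VC dimension.

Our upper bound follows \citet{M26} and \citet{HS26} in fixing one worst perturbation per example. The latter use independent subsampling at rate $1/2$, point out an information-theoretic version of their counting argument, and tune the voting threshold in the agnostic setting. Our contribution there is the hinge inequality of Lemma~\ref{lem:hinge} and the resulting constants. Part (iii) adapts the classical closure algorithm for VC dimension one; see \citet{BD15}.

\section{Technical Overview}

\subsection{Lower Bounds}
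We measure probability mass in units of $1/n$, so a set of examples of mass $m$ is missed by the sample with probability about $e^{-m}$.

\paragraph{One Tree Costs One Unit.}
Let the target be positive on an unknown path in a wide tree and negative elsewhere. Positive examples are nodes of the path, down to an unknown depth. The part of the path below the deepest observed node has expected mass about $1$. The learner loses this mass unless it guesses, by labeling many candidate nodes positive.

In classical learning, deterring such guesses takes a large mass of negative examples, because each covers one node. In robust learning, a single negative example can be perturbed to half of the wrong candidates. Negative mass $1$ therefore suffices, and with probability $1/e$ the sample contains no negative example at all. In that event the learner still loses one unit, although the sample is consistent with the constant function $+1$.

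\paragraph{Reusing the Dimension.}
Two trees have VC dimension two, and adding the constant function keeps the dimension at two. We stack many levels of two trees each. A hypothesis chooses two paths at every level. Level $\ell$ has a separate copy of its trees for each possible choice of paths at the higher levels. The hypothesis follows its level-$\ell$ paths in the copy indexed by its own choice, and is constantly $+1$ in all other copies. The whole stack still has VC dimension two.

A positive example can be perturbed into every copy, so it says nothing about the higher levels. A negative example reveals them. The learner therefore loses two units at each level, up to and including the first level at which it sees a negative example. The total is $2(1+e^{-2}+e^{-4}+\cdots)$.

\paragraph{Freezing Trees with a Code.}
For Theorem~\ref{thm:loo}, only the sample has to be realizable. Among $k$ independent trees, about $k/e$ receive no negative example. On those we may freeze the hypothesis to $+1$. Allowing arbitrary frozen sets would increase the VC dimension. We take them from a random family that is just large enough to fit every typical sample, and this lowers the dimension to about $(1-\frac2{3e})k$.

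\subsection{Upper Bound}
Fix a worst perturbation of each example. An RERM trained on a subsample can err on it only if the example was dropped, so its error pattern carries information about the subsample. Sauer's lemma limits this information. We compare the two through a likelihood ratio whose expected logarithm is linear in the voting margins. This bounds the total hinge loss of the vote, and a random threshold converts hinge loss into robust loss.

\section{Proof of Theorem~\ref{thm:risk}: Expected Risk Lower Bound}

\subsection{Reduction to Poisson Samples}

A \emph{Poisson problem} consists of a finite set $\X$, a perturbation map $\Uc$, and a random nonnegative measure $\nu$ on $\X\times\Y$ that takes finitely many values. Given $\nu$, the sample $S$ contains each example $(x,y)$ an independent $\mathrm{Poisson}(\nu(x,y))$ number of times. Write $|\nu|$ for the total mass, and define
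\[
 \Risk(g;\nu)=\sum_{x,y}\nu(x,y)\,\loss(g;x,y),\qquad
 \Val=\E\Big[\min_g\E[\Risk(g;\nu)\mid S]\Big].
\]
Every learner has $\E\,\Risk(\Alg(S);\nu)\ge\Val$.

The \emph{sum} of several Poisson problems has the disjoint union of their domains and independent measures on the parts. Its value is the sum of their values, since the risk splits over the parts and the posterior on each part depends only on that part's sample.

\begin{lemma}\label{lem:poisson}
Suppose that every value of $\nu$ has $|\nu|\le\Lambda$ and has $\Risk(f;\nu)=0$ for some $f\in\Fc$. Add a point $x_0$ with $\Uc(x_0)=\{x_0\}$, labeled $+1$ by all of $\Fc$. Then $nM_n(\Fc,\Uc)\ge\Val-\Lambda^3/n$ for all $n\ge\Lambda$.
\end{lemma}

\begin{proof}
Let $P_\nu$ equal $\nu/n$, with the remaining mass on $(x_0,+1)$. It is robustly realizable. In a sample from $P_\nu^n$, the number of examples other than $(x_0,+1)$ is $\mathrm{Bin}(n,|\nu|/n)$. This law is within total variation distance $|\nu|^2/n$ of $\mathrm{Poisson}(|\nu|)$ \citep{L60}. In both sampling models, given their number, these examples are i.i.d.\ from $\nu/|\nu|$.

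Given $\Alg$, define a learner for the Poisson problem by padding $S$ to size $n$ with copies of $(x_0,+1)$ and running $\Alg$. Its output is arbitrary if $|S|>n$. Since $0\le\Risk(g;\nu)\le\Lambda$ and $\Risk(g;\nu)\le n\Risk(g;P_\nu)$,
\[
 \Val\le n\,\E_\nu\E_{S\sim P_\nu^n}\Risk(\Alg(S);P_\nu)+\Lambda\cdot\Lambda^2/n.\qedhere
\]
\end{proof}

\subsection{Construction}\label{sec:construction}

\paragraph{Parameters.}
There are $L$ levels, with $r\in\{1,2\}$ trees at each level. Each tree has height $H$ and branching factor $b\ge2$. Its \emph{nodes} are the strings $u$ over $[b]$ of length $1\le|u|\le H$, and $\mathrm{last}(u)$ denotes the last symbol. We also fix a mass $\mu>0$.

Let $\Theta=([b]^H)^r$. Hypotheses are indexed by $\theta=(\theta_1,\dots,\theta_L)\in\Theta^L$. Thus $\theta_{\ell,s}\in[b]^H$ is the path in tree $s$ of level $\ell$, and $\theta_{\ell,s,j}$ is its $j$th symbol. Write $\theta_{>\ell}=(\theta_{\ell+1},\dots,\theta_L)$.

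\paragraph{Function Class.}
A \emph{tree point} is a tuple $(\ell,c,s,u)$ with level $\ell\in[L]$, copy index $c\in\Theta^{L-\ell}$, tree $s\in[r]$, and node $u$. Define
\[
 f_\theta(\ell,c,s,u)=
 \begin{cases}
 -1&\text{if $c=\theta_{>\ell}$ and $u$ is not a prefix of $\theta_{\ell,s}$},\\
 +1&\text{otherwise}.
 \end{cases}
\]
The instance space also contains \emph{positive centers} $x^+_{\ell,s,u}$ and \emph{negative centers} $x^-_{\ell,c,A}$, where $A\subseteq[r]\times[H]\times[b]$. Every $f_\theta$ labels the former $+1$ and the latter $-1$. Let $\Fc=\{f_\theta:\theta\in\Theta^L\}$.

\paragraph{Perturbations.}
Tree points have $\Uc(z)=\{z\}$. For centers, let
\begin{align*}
 \Uc(x^+_{\ell,s,u})&=\{x^+_{\ell,s,u}\}\cup\{(\ell,c,s,u):c\in\Theta^{L-\ell}\},\\
 \Uc(x^-_{\ell,c,A})&=\{x^-_{\ell,c,A}\}\cup\{(\ell,c,s,u):(s,|u|,\mathrm{last}(u))\in A\}.
\end{align*}

\begin{lemma}[VC dimension]\label{lem:vc}
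If $r=2$, then $\Fc$ has VC dimension $2$ for every $L$. If $r=L=1$, it has VC dimension $1$.
\end{lemma}

\begin{proof}
One node of length one from each tree of level $L$ gives $r$ shattered points. For the upper bound, note that a shattered set contains no center. Let $z,z'$ be two of its points, at levels $\ell\le\ell'$. If $\ell<\ell'$, then $f_\theta(z)=-1$ determines $\theta_{>\ell}$ and hence $f_\theta(z')$, which contradicts shattering. If $\ell=\ell'$ and the copy indices differ, then no hypothesis is negative on both. So all points of the set have the same level $\ell$ and the same copy index $c$.

Consider two distinct nodes $u,u'$ of one tree, with $|u|\le|u'|$. The hypotheses with $\theta_{>\ell}=c$ miss a pattern on them. They miss $(-1,+1)$ if $u$ is a prefix of $u'$, and $(+1,+1)$ otherwise. When $r=L=1$, all hypotheses have $\theta_{>\ell}=c$, so no pair is shattered.

When $r=2$, two of any three points lie in the same tree. The hypotheses with $\theta_{>\ell}=c$ therefore realize at most six patterns on the three points. All other hypotheses realize only $(+1,+1,+1)$. This gives at most seven patterns.
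\end{proof}

\paragraph{The Random Measure.}
Draw $\theta$ uniformly from $\Theta^L$. Independently, draw depths $K_{\ell,s}$ i.i.d.\ and uniformly from $\{0,\dots,H\}$. At each level $\ell$, the measure $\nu$ has two parts.
\begin{enumerate}
\item[(a)] For each $s\in[r]$, it puts mass $\mu$ on $(x^+_{\ell,s,u},+1)$ for every prefix $u$ of $\theta_{\ell,s}$ with $1\le|u|\le K_{\ell,s}$.
\item[(b)] It puts total mass $r$ on the examples $(x^-_{\ell,\theta_{>\ell},A},-1)$. This mass is spread uniformly over the sets $A$ that contain none of the triples $(s,j,\theta_{\ell,s,j})$.
\end{enumerate}
A prefix of $\theta_{\ell,s}$ is labeled $+1$ by $f_\theta$ in every copy. A node $u$ with $\mathrm{last}(u)\ne\theta_{\ell,s,|u|}$ is labeled $-1$ in the copy $\theta_{>\ell}$. Hence $\Risk(f_\theta;\nu)=0$.

\subsection{The Cost of One Level}

Fix a level $\ell$, and define the following from the Poisson sample $S$.
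\begin{itemize}
\item $\mathcal E_\ell$ is the event that $S$ has no negative example at levels $1,\dots,\ell-1$.
\item $D_s$ is the largest $|u|$ for which $x^+_{\ell,s,u}$ occurs in $S$, or $0$ if there is none.
\item $C_{s,j}$ is the set of symbols $a\in[b]$ such that $(s,j,a)\notin A$ for every $x^-_{\ell,c,A}$ occurring in $S$. It contains $\theta_{\ell,s,j}$.
\end{itemize}
Let $m_s=\mu\,\E[K_{\ell,s}-D_s\mid S]$ be the expected positive mass below the deepest observed node of tree $s$.

\begin{lemma}[Posterior]\label{lem:posterior}
We always have $0\le m_s\le1$. On $\mathcal E_\ell$, for every $j>D_s$, the conditional law of $\theta_{\ell,s,j}$ given $S$ is uniform on $C_{s,j}$.
\end{lemma}

\begin{proof}
Each positive example in the support of $\nu$ has mass $\mu$, and each negative one has mass $r2^{-rH(b-1)}$. Neither number depends on $(\theta,K)$. Also $|\nu|=rL+\mu\sum_{\ell',s}K_{\ell',s}$. By the Poisson likelihood, the posterior of $(\theta,K)$ is proportional to
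\[
 \exp\Big(-\mu\sum_{\ell',s}K_{\ell',s}\Big)\,\1\{S\text{ lies in the support of }\nu\}.
\]
A positive example $x^+_{\ell',s,u}$ fixes the first $|u|$ symbols of $\theta_{\ell',s}$ and requires $K_{\ell',s}\ge|u|$. A negative example $x^-_{\ell',c,A}$ fixes all symbols of $\theta_{>\ell'}$ and excludes some values of each symbol of $\theta_{\ell'}$. These are constraints on individual coordinates, so the posterior is a product measure.

On $\mathcal E_\ell$, the only constraint on $\theta_{\ell,s,j}$ for $j>D_s$ is membership in $C_{s,j}$. Finally, $K_{\ell,s}-D_s$ takes the value $i\in\{0,\dots,H-D_s\}$ with probability proportional to $e^{-\mu i}$. Removing the upper limit can only increase its mean, so $m_s\le\mu/(e^\mu-1)\le1$.
\end{proof}

Let $R_\ell(g)$ be the contribution of the examples at level $\ell$ to $\Risk(g;\nu)$.

\begin{lemma}[Guessing does not help]\label{lem:level}
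On $\mathcal E_\ell$, for every predictor $g$ and every integer $t\ge1$,
\[
 \E[R_\ell(g)\mid S]\ \ge\ (1-2^{-t})\sum_{s=1}^r m_s-\mu t\sum_{s=1}^r\sum_{j=1}^H\frac1{|C_{s,j}|}.
\]
\end{lemma}

\begin{proof}
Let $W_{s,j}=\{\mathrm{last}(u):|u|=j,\ \loss(g;x^+_{\ell,s,u},+1)=0\}$.

Suppose first that $|W_{s,j}|>t$ for some $s,j$. For any $\theta$, at least $t$ symbols $a\in W_{s,j}$ differ from $\theta_{\ell,s,j}$. Each of them ends a node $u$ of length $j$ on which $g$ is positive in every copy, and in particular $g(\ell,\theta_{>\ell},s,u)=+1$. So $g$ has robust loss one on $(x^-_{\ell,\theta_{>\ell},A},-1)$ whenever $A$ contains one of these triples $(s,j,a)$. At least a $1-2^{-t}$ fraction of the sets in (b) do. Hence
\[
 R_\ell(g)\ge(1-2^{-t})r\ge(1-2^{-t})\sum_s m_s .
\]

Suppose instead that $|W_{s,j}|\le t$ for all $s,j$. Take $j>D_s$. If $K_{\ell,s}\ge j$ and $\theta_{\ell,s,j}\notin W_{s,j}$, then $g$ loses the mass $\mu$ of the prefix of length $j$. By Lemma~\ref{lem:posterior},
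\[
 \E[R_\ell(g)\mid S]\ge\mu\sum_s\sum_{j=D_s+1}^H\Big(\Pr[K_{\ell,s}\ge j\mid S]-\frac t{|C_{s,j}|}\Big)
 \ge\sum_s m_s-\m\mu t\sum_{s,j}\frac1{|C_{s,j}|}.\qedhere
\]
\end{proof}

\subsection{Putting the Pieces Together}

\begin{lemma}\label{lem:value}
For every $r\in\{1,2\}$, $L\ge1$ and $\eta\in(0,1)$, the parameters $\mu,H,b$ can be chosen so that
\[
 \Val\ge(1-\eta)\,r\sum_{\ell=1}^Le^{-r(\ell-1)}.
\]
\end{lemma}

\begin{proof}
Given $(\theta,K)$, the event $\mathcal E_\ell$ has probability $e^{-r(\ell-1)}$ and is independent of the examples at level $\ell$. Since it is also determined by $S$,
\[
 \E[\1_{\mathcal E_\ell}m_s]=e^{-r(\ell-1)}\,\mu\,\E[K_{\ell,s}-D_s],\qquad
 \E\Big[\frac{\1_{\mathcal E_\ell}}{|C_{s,j}|}\Big]=e^{-r(\ell-1)}\,\E\frac1{|C_{s,j}|}.
\]

We have $K_{\ell,s}-D_s\ge i$ exactly when $K_{\ell,s}\ge i$ and the $i$ deepest prefixes in (a) are unobserved. Therefore
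\[
 \bar m:=\mu\,\E[K_{\ell,s}-D_s]=\mu\sum_{i=1}^H\Big(1-\frac i{H+1}\Big)e^{-\mu i}.
\]
This tends to $\mu/(e^\mu-1)$ as $H\to\infty$, and that limit tends to $1$ as $\mu\to0$.

Let $J\sim\mathrm{Poisson}(r)$ be the number of negative examples at level $\ell$. Given $J$, the size $|C_{s,j}|$ has law $1+\mathrm{Bin}(b-1,q)$ with $q=2^{-J}$. Its reciprocal has conditional mean $(1-(1-q)^b)/(bq)\le2^J/b$. Since $\E2^J=e^r$, we get $\E[1/|C_{s,j}|]\le e^r/b$.

Apply Lemma~\ref{lem:level} on $\mathcal E_\ell$, use $R_\ell\ge0$ on its complement, and sum over the levels:
\[
 \Val\ge\Big((1-2^{-t})\bar m-\frac{\mu tHe^r}b\Big)\,r\sum_{\ell=1}^Le^{-r(\ell-1)}.
\]
Choose $t$ large, then $\mu$ small, then $H$ large, and finally $b$ large. The factor in parentheses then exceeds $1-\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:risk}]
Take the sum of $\lfloor d/2\rfloor$ problems with $r=2$ and $L$ large. If $d$ is odd, add one problem with $r=L=1$. Let $\Fc$ consist of the functions whose restriction to each part lies in the class of that part. VC dimension is additive under this operation, so Lemma~\ref{lem:vc} shows that $\Fc$ has VC dimension $d$. By Lemma~\ref{lem:value}, the parameters can be chosen so that
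\[
 \Val\ge\frac{2\lfloor d/2\rfloor}{1-e^{-2}}+\big(d-2\lfloor d/2\rfloor\big)-\frac\gamma2
 =d+\frac2{e^2-1}\Big\lfloor\frac d2\Big\rfloor-\frac\gamma2 .
\]
None of the parameters depends on $n$, so Lemma~\ref{lem:poisson} completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:loo}: Leave-One-Out Lower Bound}

\subsection{Construction}

Fix $\eta\in(0,1/10)$. Take the sum of $k$ problems from Section~\ref{sec:construction}, each with $r=L=1$ and value at least $1-\eta$. The sum has $\Val\ge(1-\eta)k$, and $|\nu|\le\Lambda k$ for a constant $\Lambda=\Lambda(\eta)$. Write its tree points as $(s,u)$ with $s\in[k]$, and its paths as $\theta=(\theta_1,\dots,\theta_k)$.

We keep the domain and the perturbation map, and change the class. For a set $Z\subseteq[k]$ of \emph{frozen} trees, define
\[
 f_{Z,\theta}(s,u)=+1\quad\Longleftrightarrow\quad s\in Z\ \text{ or }\ u\text{ is a prefix of }\theta_s .
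\]
The labels of the centers are as before. Our class $\Fc$ consists of all $f_{Z,\theta}$ with $Z$ in the following family $\Zc$.

\begin{lemma}[A sparse covering family]\label{lem:code}
Let $a\ge1$ and $k\ge3a$ be integers. There is a family $\Zc$ of $2a$-element subsets of $[k]$ with two properties.
\begin{enumerate}
\item[(i)] Every subset of $[k]$ of size at least $3a$ contains a member of $\Zc$.
\item[(ii)] If $G\subseteq W\subseteq[k]$ and at least $5k$ members $Z\in\Zc$ satisfy $G\subseteq Z\subseteq W$, then $|G|\le2a$ and $\binom{|W\setminus G|}{2a-|G|}\ge\binom{3a}{a}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $q=\binom{3a}{a}/\binom k{2a}$, and draw $\lceil k/q\rceil$ independent uniform $2a$-element sets. A given $3a$-element set contains each of them with probability $q$. So (i) fails with probability at most $2^ke^{-k}<1/2$.

Now fix $G\subseteq W$ for which the conclusion of (ii) fails. The number $X$ of drawn sets between $G$ and $W$ is binomial, with mean at most $\lceil k/q\rceil q\le k+1$. Hence
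\[
 \Pr[X\ge5k]\le e^{-5k}\,\E e^X\le e^{(e-1)(k+1)-5k}.
\]
There are $3^k$ pairs $G\subseteq W$, and $3^ke^{(e-1)(k+1)-5k}<1/2$ for $k\ge3$. Both properties therefore hold with positive probability.
\end{proof}

\begin{lemma}[VC dimension]\label{lem:codevc}
Let $w=\lceil\log_2(5k)\rceil$. The VC dimension of $\Fc$ is at most $k-2a+2w$.
\end{lemma}

\begin{proof}
Consider a shattered set, which necessarily consists of tree points. On three nodes of one tree, the paths realize at most four patterns by Lemma~\ref{lem:vc} and Sauer's lemma, and freezing adds one more. So each tree contributes at most two points.

Let $O$ be the set of trees that contribute no point, and let $D$ be the set of trees that contribute two. The shattered set has size $k-|O|+|D|$, so it suffices to prove
\begin{equation}\label{eq:goal}
 |O|-|D|\ge2a-2w .
\end{equation}

In a tree of $D$, neither of the two nodes is a prefix of the other, since otherwise a pattern would be missing. A hypothesis is therefore positive on both only if that tree is frozen. Given $D'\subseteq D$, consider the pattern that is $+1$ on the trees in $D'$ and $-1$ on all other points. A hypothesis realizing it has
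\begin{equation}\label{eq:trace}
 Z\in\Zc\quad\text{with}\quad Z\setminus O=D' .
\end{equation}
Taking $D'=\emptyset$ gives $|O|\ge2a$, which proves \eqref{eq:goal} when $|D|<w$.

Otherwise fix $E\subseteq D$ with $|E|=w$, and put $o=|O|+w$ and $j=|D|-w$. Then \eqref{eq:goal} says that $o\ge2a+j$. For any $G\subseteq D\setminus E$, apply \eqref{eq:trace} to the sets $D'$ between $G$ and $G\cup E$. This gives $2^w\ge5k$ distinct members of $\Zc$ between $G$ and $G\cup E\cup O$. Lemma~\ref{lem:code}(ii), applied with $G=\emptyset$ and with $G=D\setminus E$, yields
\[
 o\ge3a,\qquad j\le2a,\qquad\binom o{2a-j}\ge\binom{3a}a .
\]
If $j\le a$, the first inequality gives $o\ge2a+j$. Suppose then that $j=a+i$ with $1\le i\le a$. The numbers $c_l=\binom{3a+l}{a-l}$ are strictly decreasing for $0\le l\le a$, because
\[
 \frac{c_{l+1}}{c_l}=\frac{(3a+l+1)(a-l)}{(2a+2l+1)(2a+2l+2)}<1 .
\]
If $o<3a+i$, then $\binom o{2a-j}\le c_i<c_0=\binom{3a}a$, which is a contradiction. Hence $o\ge3a+i=2a+j$.
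\end{proof}

\subsection{Putting the Pieces Together}

\begin{proof}[Proof of Theorem~\ref{thm:loo}]
Given $d$, set
\[
 k=\Big\lfloor\frac d{1-2/(3e)+\eta}\Big\rfloor,\qquad a=\Big\lfloor\frac{(1/e-\eta)k}3\Big\rfloor .
\]
By Lemma~\ref{lem:codevc}, the VC dimension of $\Fc$ is at most $(1-\frac2{3e}+\frac{2\eta}3)k+O(\log k)$. This is at most $d$ when $d$ is large.

Let $S$ be the Poisson sample, and let $Q$ be the set of trees that receive no negative example. Then $|Q|\sim\mathrm{Bin}(k,1/e)$, so $\Pr[|Q|<3a]\le e^{-2\eta^2k}$ by Hoeffding's inequality. If $|Q|\ge3a$, Lemma~\ref{lem:code}(i) gives $Z\in\Zc$ with $Z\subseteq Q$. Freezing these trees changes only negative labels that no example of $S$ can be perturbed to. Thus $f_{Z,\theta}$ has zero robust loss on $S$.

Fix a learner $\Alg$. For $X\sim\mathrm{Poisson}(\lambda)$ and bounded $\phi$, we have $\E[X\phi(X-1)]=\lambda\,\E\phi(X)$. Applying this to the multiplicity of each example gives
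\[
 \E\,\LOO(\Alg,S)=\E\,\Risk(\Alg(S);\nu)\ge(1-\eta)k .
\]
Moreover $\LOO(\Alg,S)\le|S|$ and $\E|S|^2\le(\Lambda k)^2+\Lambda k$. By Cauchy--Schwarz, the event $|Q|<3a$ contributes at most $(\Lambda k+1)e^{-\eta^2k}$ to the left side. This is at most $\eta k$ for large $k$.

Hence some robustly realizable sample $T$ has $\LOO(\Alg,T)\ge(1-2\eta)k$. Taking $\eta$ small in terms of $\gamma$ proves the theorem.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}: Upper Bounds}

\subsection{A Hinge Inequality for Bagging}

Define the robust margin of the exact vote by
\[
 \rho(S;x,y)=\min_{z\in\Uc(x)}y\,\B_S(z).
\]
The minimum is attained because $\B_S$ takes finitely many values. Write $(v)_+=\max\{v,0\}$.

\begin{lemma}\label{lem:hinge}
For every robustly realizable sample $T=((x_i,y_i))_i$,
\[
 \sum_i\big(\alpha-\rho(T_{-i};x_i,y_i)\big)_+\le10\,d .
\]
\end{lemma}

\begin{proof}
Put $\rho_i=\rho(T_{-i};x_i,y_i)$, let $z_i\in\Uc(x_i)$ attain this minimum, and let $I=\{i:\rho_i<\alpha\}$.

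Draw a subsample $T'$ of $T$ as in Algorithm 1. Let $\sigma_i$ be the indicator that example $i$ is dropped, so $\Pr[\sigma_i=1]=2/5$, and let $\xi_i=\1\{\widehat f_{T'}(z_i)\ne y_i\}$. The RERM has zero robust loss on $T'$, so $\xi_i\le\sigma_i$. Conditioned on $\sigma_i=1$, the sample $T'$ is a random subsample of $T_{-i}$. Therefore
\[
 \E[2\xi_i-1\mid\sigma_i=1]=-\rho_i .
\]

Define weights $\omega(\sigma,\xi)$ by
\[
 \omega(0,0)=\tfrac54,\qquad\omega(0,1)=0,\qquad\omega(1,0)=\tfrac58,\qquad\omega(1,1)=\tfrac52 .
\]
They satisfy $\E\,\omega(\sigma_i,0)=\E\,\omega(\sigma_i,1)=1$. When $\xi\le\sigma$, they also satisfy $\log_2\omega(\sigma,\xi)=\log_2\frac54+\sigma(2\xi-1)$.

Let $V\subseteq\{0,1\}^I$ be the set of error patterns $(\1\{f(z_i)\ne y_i\})_{i\in I}$ of hypotheses $f\in\Fc$. It does not depend on $T'$, it contains $(\xi_i)_{i\in I}$, and its VC dimension is at most $d$. By Jensen's inequality and the independence of the $\sigma_i$,
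\[
 \sum_{i\in I}\Big(\log_2\tfrac54-\tfrac25\rho_i\Big)
 =\E\log_2\prod_{i\in I}\omega(\sigma_i,\xi_i)
 \le\log_2\E\sum_{v\in V}\prod_{i\in I}\omega(\sigma_i,v_i)=\log_2|V| .
\]
Sauer's lemma \citep{S72} gives
\[
 |V|\le\sum_{j\le d}\binom{|I|}j\le16^d\sum_j\binom{|I|}j16^{-j}=16^d\Big(\frac{17}{16}\Big)^{|I|}.
\]
Combining the two displays, we obtain $\sum_{i\in I}(\log_2\frac{20}{17}-\frac25\rho_i)\le4d$. Multiplying by $5/2$ proves the lemma.
\end{proof}

\subsection{Putting the Pieces Together}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Suppose a vote has robust margin $\rho$ at $(x,y)$. The thresholded predictor can have robust loss there only if $y\tau\ge\rho$. For $\beta>0$, this has probability at most $(\beta-\rho)_+/(2\beta)$.

\emph{Part (i).} For $\beta=\alpha$, Lemma~\ref{lem:hinge} gives $\LOO\le5d/\alpha<8.54\,d$. For $\beta=0$, each mistake has $\rho\le0$ and contributes at least $\alpha$ to the sum in Lemma~\ref{lem:hinge}. So $\LOO\le10d/\alpha<17.1\,d$.

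\emph{Part (ii).} We use uniform convergence for the dual class, as in \citet{MY16} and \citet{M26}. For any distribution over $\Fc$, with probability at least $1-\delta$, the average of $O((d^\star+\log(1/\delta))/\varepsilon^2)$ independent draws is within $\varepsilon$ of its mean at every point of $\X$.

Take $\varepsilon=\alpha-4/7>0$ and $\delta=1/(4(n+1))$. When the approximation holds, the sampled vote has robust margin at least $\rho(S;x,y)-\varepsilon$ at every $(x,y)$. By exchangeability and Lemma~\ref{lem:hinge}, the expected robust risk is at most
\[
 \frac78\,\E\big(\alpha-\rho(S;X,Y)\big)_++\delta\ \le\ \frac{35d+1}{4(n+1)}\ \le\ \frac{9d}{n+1}.
\]

\emph{Part (iii).} Fix $f_0\in\Fc$. Given $S$, predict $-f_0(z)$ if every hypothesis with zero robust loss on $S$ labels $z$ by $-f_0(z)$. Otherwise predict $f_0(z)$.

Let $f^\star$ have zero robust loss on $T$, and suppose the predictor trained on $T_{-i}$ errs at $z_i\in\Uc(x_i)$. A prediction of the first kind agrees with $f^\star$, so this one is of the second kind. Hence $f_0(z_i)=-y_i$, and some $f_i\in\Fc$ with zero robust loss on $T_{-i}$ has $f_i(z_i)=-y_i$. If this happened for two indices $i\ne j$, then $f^\star,f_i,f_j,f_0$ would realize all four patterns on $(z_i,z_j)$. This is impossible when $d=1$.
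\end{proof}

\section*{AI Disclosure}
The results and the text of this paper were produced by an AI system.

\appendix
\section{Lower Bound for Euclidean Balls}\label{app:balls}

The distributions in the proof of Theorem~\ref{thm:risk} are supported on centers, where we count $x_0$ as a positive center. Say that a positive center and a negative center \emph{conflict} if their perturbation sets intersect. By construction, the intersection is then a single tree point.

\paragraph{The Balls.}
Let $p$ be the number of centers, and let $\Gamma$ be the adjacency matrix of the conflict graph. The matrix $I+\Gamma/p$ is positive definite, so it is the Gram matrix of vectors $v_x\in\mathbb R^p$. Conflicting centers are at distance $\sqrt{2-2/p}$, and all other pairs are at distance $\sqrt2$.

Use closed balls of radius $\frac12\sqrt{2-2/p}$ as perturbation sets. The balls around conflicting centers touch in one point, and all other pairs of these balls are disjoint. No point lies in three of them, since two of the three would have the same sign.

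\paragraph{The Class.}
For $f\in\Fc$, define $\tilde f:\mathbb R^p\to\Y$ as follows. At the touching point of two centers, $\tilde f$ takes the value of $f$ on their common tree point. On the rest of each ball, it takes the sign of the center. Everywhere else it equals $+1$.

Each point of $\mathbb R^p$ either copies a point of $\X$ or has the same label under all hypotheses, so the VC dimension does not increase. If $f$ is robustly correct at a center $x$, then $\tilde f$ is correct on the whole ball around $v_x$. The images of the hard distributions under $x\mapsto v_x$ are therefore robustly realizable.

\paragraph{The Reduction.}
Given a predictor $\tilde g$ on $\mathbb R^p$, define $g$ on $\X$ as follows. Set $g(z)=+1$ exactly when $z\in\Uc(x)$ for some positive center $x$ whose ball is labeled entirely $+1$ by $\tilde g$.

If $\tilde g$ is robustly correct at a positive center, then so is $g$. If $g$ has robust loss at a negative center $x'$, then $x'$ conflicts with a positive center whose ball is entirely positive under $\tilde g$. In that case $\tilde g$ errs at their touching point, which lies in the ball of $x'$.

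So the robust risk of $g$ is at most that of $\tilde g$ on each hard distribution. Any learner for the Euclidean problem thus yields a learner with no larger risk on the original hard distributions, and the bound of Theorem~\ref{thm:risk} applies to it.

\end{document}
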